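\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}_{\eta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{hyp}{Hypotheses (H)}

\begin{document}

\title{Worst-Case Consensus Rates in Scrambling-Persistent Multiagent Systems via Confinement Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we estimate the best exponential decay rate for the diameter of first-order multiagent systems that is valid for all numbers of agents. We assume that the weights lie in $[0,1]$, that the kernel is positive, locally Lipschitz and equal to $1$ at the origin, and that the interaction graph averaged over any window of length $\tau$ has scrambling coefficient at least $\mu$. Up to factors polynomial in $1+\tau$, the rate then lies between $\mu e^{-(1-\mu)^2\tau}$ and $\mu e^{-(1-\mu)^2\tau/4}$. Neither exponent can be improved uniformly in $\mu$. The first one is approached as $\mu\to0$, while for every $\mu$ above a universal threshold $\mu_0<1$, the rate equals $\exp(-(1-\mu)^2\tau/4+o(\tau))$ as $\tau\to+\infty$.
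\end{abstract}

\section{Introduction}

Whether a group of cooperating agents reaches an agreement depends on who listens to whom, and when. Since the works of Jadbabaie, Lin and Morse \cite{JLM} and Moreau \cite{Moreau}, it has been understood that \textit{consensus} may emerge even if the interaction graph is never connected, provided that its time averages are. The speed of this process is a more delicate matter. For symmetric dynamics, it can be estimated by Lyapunov methods \cite{BF}, and the worst rate of a persistently excited gradient flow is polynomial in the excitation parameters \cite{CMP}. Without symmetry, switching may cause exponential slowdowns, as shown in discrete time by Olshevsky and Tsitsiklis \cite{OT}.

For directed interactions, the natural measure of disagreement is the \textit{diameter}, whose instantaneous decay is governed by the \textit{scrambling coefficient} of the graph \cite{MT,BPS}. Bonnet-Weill and Sigalotti \cite[Theorem 1]{BS} proved that the diameter of the solutions of
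\begin{equation}
\label{eq:Multiagent}
\dot x_i(t)=\frac1N\sum_{j=1}^N a_{ij}(t)\,\phi(|x_i(t)-x_j(t)|)\,(x_j(t)-x_i(t))
\end{equation}
still decays exponentially if one only requires the averages of the graph over windows of length $\tau$ to have scrambling coefficient at least $\mu>0$. Their compactness argument gives no value for the rate, which may depend on $N$ and on the set of initial data. Related conditions were studied by Ancona, Bentaibi and Rossi \cite{ABR1,ABR2}, who obtained explicit estimates. If $\phi\equiv1$ and some agent can be reached from all the others in $\ell$ steps along fixed edges of average weight at least $\mu$, they show that the diameter contracts by a factor $1-\frac12(\frac{\mu\tau}{N+\mu\tau})^{\ell}e^{-2\ell\tau}$ in time $\ell\tau$, and they derive from this a rate under an integral scrambling condition. The estimates of \cite{CCP} for rooted graphs depend on $N$ as well, while those of \cite{Continelli} do not, but concern links which all share a single weight.

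\medskip

Our aim is to find out how large the rate in \cite[Theorem 1]{BS} really is. We work under the assumptions of that theorem, choose the time unit so that $\phi(0)=1$, and denote by $\gamma_\phi(\tau,\mu)$ the best rate valid for all numbers of agents, see Definition~\ref{def:Rate}. In Theorem~\ref{thm:Bounds}, we prove that
\begin{equation*}
e^{-10}\mu(1+\tau)^{-5}e^{-(1-\mu)^2\tau}\leq\gamma_\phi(\tau,\mu)\leq3\mu(1+\tau)e^{-(1-\mu)^2\tau/4}
\end{equation*}
for all $\tau>0$ and $\mu\in(0,1]$, and that the exponent on the left is asymptotically optimal as $\mu\to0$. In Theorem~\ref{thm:Exact}, we show that there is a universal constant $\mu_0<1$ such that
\begin{equation*}
\lim_{\tau\to+\infty}\frac1\tau\log\gamma_\phi(\tau,\mu)=-\frac{(1-\mu)^2}{4}\qquad\text{for every }\mu\in(\mu_0,1].
\end{equation*}
We do not compute $\mu_0$, which our proof places very close to $1$, and we do not determine the exact exponent for $\mu\leq\mu_0$.

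A rate independent of $N$ and of order $e^{-\tau}$ follows from an elementary barrier argument, so the substance of these results is the dependence of the exponent on $\mu$. It comes from the following mechanism. An agent can only approach an extreme position at a speed proportional to the fraction of agents that are already closer to it. Slow consensus thus requires that two groups which ignore everybody else be available at all times, each having a large enough size integrated over its lifetime. We obtain our lower bounds on the rate by measuring how much of this confinement the persistence condition can afford, averaging over all starting times. For $\mu>\mu_0$, the optimal exponent is achieved by two first-in first-out queues.

In the latter example, each individual link is active during a fraction at least $\mu$ of every window. Hence, an arbitrarily small fixed proportion of well-scheduled failures in the complete graph makes the rate exponentially small in $\tau$. By rescaling time, the worst-case rate for a fixed window and $\mu<1$ is also exponentially small in the coupling strength.

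\medskip

The article is organised as follows. Section~\ref{section:Preliminaries} contains the definitions, a reduction to linear dynamics and a comparison principle. The two-sided bounds are established in Section~\ref{section:Bounds}, and the exact exponent in Section~\ref{section:Exact}.

\section{Preliminaries}
\label{section:Preliminaries}

\subsection{Multiagent dynamics and persistent topologies}

We consider Carath\'eodory solutions $\xb=(x_1,\dots,x_N):\R_+\to(\R^d)^N$ of \eqref{eq:Multiagent} under the following standing assumptions.

\begin{hyp}\hfill
\begin{enumerate}
\item[$(i)$] Each weight $a_{ij}:\R_+\to[0,1]$ is measurable, and $a_{ii}\equiv1$.
\item[$(ii)$] The kernel $\phi:\R_+\to(0,+\infty)$ is locally Lipschitz, and $\phi(0)=1$.
\end{enumerate}
\end{hyp}

The convex hull of the agents is nonincreasing in time \cite[Proposition 1]{BS}, hence so is the diameter $\D(\xb):=\max_{i,j}|x_i-x_j|$. We write $[N]:=\{1,\dots,N\}$ and $\E f_i:=\frac1N\sum_if_i$. The \textit{mass} of a set of agents $S\subset[N]$ is $|S|:=\#S/N$, whereas for a set of times, $|\cdot|$ stands for the Lebesgue measure. We also set
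\begin{equation*}
a_i(t,S):=\frac1N\sum_{k\in S}a_{ik}(t),\qquad p_i(t):=a_i(t,[N]).
\end{equation*}

\begin{Def}[Scrambling-persistent signals \cite{BS}]
For $\tau>0$ and $\mu\in(0,1]$, let $\G(\tau,\mu)$ be the class of signals $\Ab_N(\cdot)=(a_{ij}(\cdot))$, of any size $N$, such that for all $t\geq0$ and $i,j\in[N]$,
\begin{equation*}
\frac1N\sum_{k=1}^N\min\bigg\{\frac1\tau\int_t^{t+\tau}a_{ik}(s)\dd s,\ \frac1\tau\int_t^{t+\tau}a_{jk}(s)\dd s\bigg\}\geq\mu.
\end{equation*}
\end{Def}

Given $S\subset[N]$, we may bound the minimum by its first argument if $k\notin S$, and by its second one otherwise. Together with the special case $S=\emptyset$, this gives
\begin{equation}
\label{eq:Cut}
\int_t^{t+\tau}\big(a_i(s,S^c)+a_j(s,S)\big)\dd s\geq\mu\tau,\qquad\int_t^{t+\tau}p_i(s)\dd s\geq\mu\tau.
\end{equation}

\begin{Def}[Worst-case rate]
\label{def:Rate}
We denote by $\gamma_\phi(\tau,\mu)$ the supremum of all $\gamma\geq0$ with the following property. For every $D_0>0$, there exists $\alpha>0$ such that
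\begin{equation}
\label{eq:Decay}
\D(\xb(t))\leq\alpha\,\D(\xb(0))\,e^{-\gamma t}\qquad\text{for all }t\geq0,
\end{equation}
for all $N,d\geq1$, all signals in $\G(\tau,\mu)$ and all solutions of \eqref{eq:Multiagent} with $\D(\xb(0))\leq D_0$. When $\phi\equiv1$, we write $\Gamma(\tau,\mu)$ instead.
\end{Def}

The same definition applied to the kernel $k\phi$ with $k>0$ gives $\gamma_{k\phi}(\tau,\mu)=k\gamma_\phi(k\tau,\mu)$, so the condition $\phi(0)=1$ is not restrictive.

\subsection{Linear reduction and comparison principle}

Most of the analysis bears on the scalar linear system
\begin{equation}
\label{eq:Linear}
\dot y_i(t)=\frac1N\sum_{k=1}^Na_{ik}(t)(y_k(t)-y_i(t)).
\end{equation}
A solution is called \textit{normalised} if $\min_iy_i(0)=0$ and $\max_iy_i(0)=1$. In that case $1-\yb$ is also a normalised solution, and we set
\begin{equation*}
\Delta(t):=1-\D(\yb(t))=\min_iy_i(t)+\min_i(1-y_i(t)),
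\end{equation*}
both minima being nonnegative and nondecreasing. The next statement combines the reduction used in \cite[Propositions 6 and 7]{ABR2} with the dilation argument from the proof of \cite[Theorem 1]{BS}.

\begin{prop}[Reduction to linear dynamics]
\label{prop:Reduction}\hfill
\begin{enumerate}
\item[$(i)$] If $\Delta(T)\geq\kappa$ for all normalised solutions driven by signals in $\G(\tau,\mu)$, with $T>0$ and $\kappa\in(0,1)$, then $\Gamma(\tau,\mu)\geq\kappa/T$.
\item[$(ii)$] For every $\theta>1$, one has $\theta\,\Gamma(\theta\tau,\mu/\theta^2)\leq\gamma_\phi(\tau,\mu)\leq\Gamma(\tau,\mu)$.
\end{enumerate}
\end{prop}

\begin{proof}
When $\phi\equiv1$, the image of a solution under an affine function $\R^d\to\R$ solves \eqref{eq:Linear}. As $\G(\tau,\mu)$ is stable under forward time shifts, we get $\D(\xb(t+T))\leq(1-\kappa)\D(\xb(t))$ for all $t\geq0$, whence $(i)$.

For $(ii)$, we use that $\Gamma$ is positive for all parameters, which follows from $(i)$ and Lemma~\ref{lem:OneWindow} below, a statement about \eqref{eq:Linear} only. If $\theta^{-1}\leq\phi\leq\theta$ on $[0,\D(\xb(t_0))]$, then $t\mapsto\xb(t_0+t/\theta)$ solves the linear system with off-diagonal weights $a_{ij}\phi(|x_i-x_j|)/\theta$, and these form a signal in $\G(\theta\tau,\mu/\theta^2)$. Applying this with $t_0=0$ and a large value of $\theta$ shows that the diameter tends to zero, uniformly over all solutions with $\D(\xb(0))\leq D_0$. We may therefore apply it again with the prescribed $\theta$, from a time $t_0$ common to all these solutions. This proves the first inequality, the transient being absorbed in $\alpha$. Conversely, apply \eqref{eq:Decay} to the initial data $\delta\xb^0$, divide by $\delta$ and let $\delta\to0$. By continuous dependence, the rescaled curves converge to the solution starting from $\xb^0$ with kernel $\phi(0)=1$, which thus satisfies \eqref{eq:Decay} too.
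\end{proof}

We shall bound solutions from below by exponential barriers. Those of \cite[Proposition 8]{ABR2} decay at a fixed rate. Ours decay at a rate equal to the susceptible fraction in an auxiliary epidemic, namely the network model of \cite{LY} without recovery.

\begin{prop}[Comparison with an epidemic]
\label{prop:Comparison}
Let $\yb$ be a nonnegative solution of \eqref{eq:Linear}, and let $s\geq0$, $\beta>0$ and $S\subset[N]$ be such that $y_k(s)\geq\beta$ for $k\notin S$. Let $u$ solve
\begin{equation*}
\dot u_i=-\frac{u_i}{N}\sum_{k=1}^Na_{ik}(1-u_k),\qquad u_i(s)=\one_S(i),
\end{equation*}
and set $M:=\E u_i$. Then for all $t\geq s$, one has $0\leq u_i(t)\leq\one_S(i)$ and
\begin{equation}
\label{eq:Epidemic}
y_i(t)\geq\beta\,e^{-\int_s^tM}(1-u_i(t)),\qquad u_i(t)\leq e^{\int_s^t(M-p_i)}.
\end{equation}
In particular,
\begin{equation}
\label{eq:Barrier}
y_i(t)\geq\beta\,e^{-|S|(t-s)}\Big(1-\one_S(i)\,e^{-\int_s^ta_i(r,S^c)\dd r}\Big).
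\end{equation}
\end{prop}

\begin{proof}
The cube $[0,1]^N$ is forward invariant, and each $u_i$ is nonincreasing. Setting $z_i:=1-u_i$, we have $u_iz_k-u_kz_i=z_k-z_i$. Since $a_{ik}\leq1$, it follows that
\begin{equation*}
\dot z_i-Mz_i=\frac1N\sum_k(a_{ik}u_iz_k-u_kz_i)\leq\frac1N\sum_ka_{ik}(z_k-z_i).
\end{equation*}
Thus $\beta e^{-\int_s^tM}z$ is a subsolution of the cooperative system \eqref{eq:Linear} lying below $\yb$ at time $s$, which gives the first inequality. The other two follow because $M\leq|S|$, and because $\frac1N\sum_ka_{ik}(1-u_k)$ is bounded from below by both $p_i-M$ and $a_i(\cdot,S^c)$.
\end{proof}

\section{Two-sided rate estimates for scrambling-persistent topologies}
\label{section:Bounds}

Our first result locates the worst-case rate for all values of the parameters.

\begin{thm}[Two-sided bounds on the worst-case rate]
\label{thm:Bounds}
Under Hypotheses (H), it holds for all $\tau>0$ and $\mu\in(0,1]$ that
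\begin{equation}
\label{eq:Bounds}
e^{-10}\mu(1+\tau)^{-5}e^{-(1-\mu)^2\tau}\leq\gamma_\phi(\tau,\mu)\leq3\mu(1+\tau)e^{-(1-\mu)^2\tau/4}.
\end{equation}
Moreover, if $n\geq6$ is an integer and $\mu\leq n^{-5}$, then
\begin{equation}
\label{eq:SmallMu}
\limsup_{\tau\to+\infty}\frac1\tau\log\gamma_\phi(\tau,\mu)\leq-1+\frac5n.
\end{equation}
\end{thm}

The proof rests on two contraction estimates and two examples. Throughout this section, we write $\eps:=1-\mu$.

\begin{lem}[Contraction over one window]
\label{lem:OneWindow}
Every normalised solution driven by a signal in $\G(\tau,\mu)$ satisfies
\begin{equation*}
\Delta(\tau)\geq e^{-7}\min\{1,\mu\tau\}\exp\big(-\max\{\eps^2,\eps/2\}\,\tau\big).
\end{equation*}
\end{lem}

\begin{proof}
Let $S_-:=\{i:y_i(0)<1/2\}$ and $S_+:=S_-^c$, with masses $m_\pm\in(0,1)$, and let $h_\pm:=\min_{i\in S_\pm}\int_0^\tau a_i(t,S_\mp)\dd t$. Then $h_\pm\leq m_\mp\tau$, and $h_-+h_+\geq\mu\tau$ by \eqref{eq:Cut}. We can apply \eqref{eq:Barrier} with $\beta=1/2$ to both $(\yb,S_-)$ and $(1-\yb,S_+)$, so we may assume that $h_-\geq h_+$.

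If $\mu\tau\leq2$, we get $\Delta(\tau)\geq\frac12e^{-\tau}(1-e^{-\mu\tau/2})\geq\frac18\mu\tau e^{-\tau}$, and the claim follows from $\tau\leq\eps^2\tau+4$.

Suppose now that $\mu\tau>2$, so that $h_->1$. Whenever $h_\pm\geq1$, the bound $a_i(t,S_\mp)\leq m_\mp$ shows that $\int_0^{t_\pm}a_i(t,S_\mp)\dd t\geq1$ for all $i\in S_\pm$, where $t_\pm:=\tau-(h_\pm-1)/m_\mp\in[0,\tau]$. Hence $\Delta(\tau)\geq\frac14e^{-m_\pm t_\pm}$ by \eqref{eq:Barrier}. If $h_+\geq1$, then
\begin{equation*}
2\min\{m_-t_-,m_+t_+\}\leq\frac{m_+}{m_-}\,m_-t_-+\frac{m_-}{m_+}\,m_+t_+=\tau-h_--h_++2\leq\eps\tau+2.
\end{equation*}
If $h_+<1$, set $\mu':=\mu-2/\tau>0$. Then $\mu'\tau\leq h_--1\leq m_+\tau$, so that $m_-\leq1-\mu'$ and $t_-\leq(1-\mu')\tau$. Therefore $m_-t_-\leq(1-\mu')^2\tau\leq\eps^2\tau+4$. The claim follows in both cases.
\end{proof}

To obtain an exponent which is quadratic in $\eps$, we now let the starting time of the barriers vary.

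\begin{lem}[Contraction over several windows]
\label{lem:ManyWindows}
Let $n:=\lceil\tau\rceil$ and $T:=(n+1)\tau$. Every normalised solution driven by a signal in $\G(\tau,\mu)$ satisfies
\begin{equation*}
\Delta(T)\geq e^{-9}\min\{1,\mu\tau\}(1+\tau)^{-3}e^{-\eps^2\tau}.
\end{equation*}
\end{lem}

\begin{proof}
Set $\xi:=\log(1+\tau)$, $\Lambda:=\eps^2\tau+3\xi+5$ and $\Lambda':=\Lambda+\xi$. The inequality $2\Lambda'\geq\mu\tau$ is equivalent to $(\frac12-\eps)(1+\eps)\tau\leq4\xi+5$. If it holds, then $\max\{\eps^2,\eps/2\}\tau\leq\eps^2\tau+(4\xi+5)/3$, and we conclude by Lemma~\ref{lem:OneWindow}. We thus assume that $2\Lambda'<\mu\tau$, which forces $\eps<1/2$.

For each $s\in[0,n\tau]$, apply Proposition~\ref{prop:Comparison} with $\beta=1/2$ to $\yb$ and $\{i:y_i(s)<1/2\}$, as well as to $1-\yb$ and the complementary set. If one of these epidemics satisfies $\int_s^{s+\tau}M<\Lambda$, then $u_i(s+\tau)\leq e^{\Lambda-\mu\tau}\leq1/2$ for all $i$. By \eqref{eq:Epidemic}, we get $\Delta(T)\geq\frac14e^{-\Lambda}$, which proves the claim.

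Suppose that this never happens, and stop each epidemic when $\int_s^tM$ reaches $\Lambda$. Before that time, \eqref{eq:Epidemic} gives $u_i(t)\leq1/(1+\tau)$ whenever $\int_s^tp_i>\Lambda'$. The two epidemics started at $s$ have disjoint supports, so
\begin{equation*}
2\Lambda\leq1+\E\,\Big|\Big\{t\geq s:\int_s^tp_i\leq\Lambda'\Big\}\Big|.
\end{equation*}
Let $\Omega_i$ be the set of pairs $(s,t)$ with $0\leq s\leq n\tau$, $t\geq s$ and $\int_s^tp_i\leq\Lambda'$. It is contained in $[0,T]^2$ by \eqref{eq:Cut}. We compute its area by writing $q_i:=1-p_i$ and
\begin{equation*}
1=p_i(t)+p_i(s)q_i(t)+q_i(s)q_i(t).
\end{equation*}
As $\int_0^Tq_i\leq\eps T$, the integrals over $\Omega_i$ of the first two terms are at most $\Lambda'n\tau$ and $\Lambda'\eps T$. For fixed $s$, the times $t\geq0$ with $|\int_s^tp_i|\leq\Lambda'$ form an interval on which the integral of $p_i$ is at most $2\Lambda'<\mu\tau$. This interval is shorter than $\tau$, so the integral of $q_i$ over it is at most $\eps\tau$. By symmetry in $(s,t)$, the third term contributes at most $\frac12\eps^2\tau T$. Dividing by $n\tau$ and noting that $\eps\Lambda'+\eps^2\tau/2\leq n$, we find
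\begin{equation*}
2\Lambda\leq1+\Lambda'+\Big(1+\frac1n\Big)\Big(\eps\Lambda'+\frac{\eps^2\tau}2\Big)\leq\frac32\Lambda'+\frac{\eps^2\tau}2+2.
\end{equation*}
This means that $\Lambda\leq\eps^2\tau+3\xi+4$, a contradiction.
\end{proof}

In the next two proofs, we say that $i$ \textit{listens to} $k$ when $a_{ik}=1$. Every agent listens to itself, and unspecified weights are zero.

\begin{lem}[Slow consensus generated by two queues]
\label{lem:Queues}
For all $\tau>0$ and $\mu\in(0,1]$, one has $\Gamma(\tau,\mu)\leq3\mu(1+\tau)e^{-\eps^2\tau/4}$.
\end{lem}

\begin{proof}
Constant off-diagonal weights equal to $\mu$ give $\Gamma\leq\mu$, which suffices if $\eps^2\tau<4$. Otherwise, let $\sigma:=\eps\tau$, $n:=\lceil\sigma\rceil$ and $h:=\tau/n$, so that $h\leq1/\eps\leq\sigma/4$. Take $N=2n$ agents labelled by $\{+,-\}\times\Z/n\Z$, and set $I_j:=[jh,jh+\sigma)$ for $j\in\Z$. At times $t\in I_j$, the agent $(\pm,j)$ listens to the agents $(\pm,l)$ of the same sign with $l<j$ and $t\in I_l$. Outside of the intervals $I_{j+kn}$, $k\in\Z$, it listens to everybody. Every weight has average at least $\mu$ over every window, so the signal belongs to $\G(\tau,\mu)$.

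Let the agents of sign $\pm$ start at $\pm1$. By symmetry the mean position is always zero, so an agent that listens to everybody obeys $\dot y=-y$. Denote by $y_j$ the position of $(+,j)$ on the closure of $I_j$. Then
\begin{equation}
\label{eq:Queue}
\dot y_j(t)=\frac1N\sum_{l<j,\ t\in I_l}(y_l(t)-y_j(t)).
\end{equation}
For $j\leq0$ we have $y_j\equiv1$, which we take as a convention at negative times. For $j\geq1$, the initial value $y_j(jh)$ is at least $\zeta:=e^{-\mu\tau}$ times the final value of $y_{j-n}$.

Let $v_j$ solve \eqref{eq:Queue} as well, with $v_j\equiv1$ for $j\leq0$ and $v_j(jh):=\zeta v_{j-1}(jh)$ for $j\geq1$, and call $V_j$ its final value. On $I_{j-1}\cap I_j$, the gap $g_j:=v_{j-1}-v_j$ satisfies $\dot g_j=-\frac1N\#\{l<j:t\in I_l\}\,g_j$, and $v_j$ is constant on the rest of $I_j$. By induction, the gaps are nonnegative and each $v_j$ is nonnegative and nondecreasing. Moreover, for $j\geq1$,
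\begin{equation*}
0\leq V_{j-1}-V_j=\rho(1-\zeta)v_{j-1}(jh)\leq\rho(1-\zeta)V_{j-1},\qquad\rho:=\exp\Big(-\frac1N\sum_{l\geq1}(\sigma-lh)_+\Big).
\end{equation*}
The trapezoidal rule for the convex function $(\sigma-\cdot)_+$ shows that the last sum is at least $\sigma(\sigma-h)/(2h)$. Since $Nh=2\tau$, we get $\rho\leq e^{(1-\eps^2\tau)/4}<1/2$. A second induction gives $y_j\geq v_j$, because \eqref{eq:Queue} is cooperative and $y_j(jh)\geq\zeta V_{j-n}\geq\zeta V_{j-1}\geq v_j(jh)$. The diameter at time $jh+\sigma$ is therefore at least $(1-\rho(1-\zeta))^j$, whence
\begin{equation*}
\Gamma(\tau,\mu)\leq\frac{2\rho(1-\zeta)}h\leq2\rho\mu n\leq3\mu(1+\tau)e^{-\eps^2\tau/4}.\qedhere
\end{equation*}
\end{proof}

\begin{lem}[Slow consensus generated by messengers]
\label{lem:Messengers}
If $n\geq6$ is an integer and $\mu\leq n^{-5}$, then \eqref{eq:SmallMu} holds with $\Gamma$ in place of $\gamma_\phi$.
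\end{lem}

\begin{proof}
Split $N=n^4$ agents into $n^2+n$ \textit{messengers}, labelled modulo $n^2+n$, a set $S_+$ of mass $1/n$, and a remaining set $S_-$, whose mass is at least $1-2/n$. Call $[l\tau/n,(l+1)\tau/n)$ the slot $l$. The agents of $S_-$ are always \textit{low} and those of $S_+$ always \textit{high}. The messenger $l$ is low in the slots $l+1,\dots,l+n-2$ modulo $n^2+n$, and high in the other ones. During the slot $l$, high agents listen to $S_+$ and to the messenger $l$, while low agents listen to $S_-$ and to the messenger $l-n+2$. These two messengers are in the last slot of a high and of a low phase, respectively.

Every window contains $n-1$ consecutive slots $l,\dots,l+n-2$. Two agents with the same status in the slot $l$ have a common neighbour during that slot. If instead $j$ is high and $i$ is low in the slot $l$, then in the slot $l+n-2$ the agent $i$ listens either to $S_+$ or to the messenger $l$, and $j$ listened to both in the slot $l$. Hence the signal belongs to $\G(\tau,n^{-5})\subset\G(\tau,\mu)$.

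Let $\yb(0)$ be the indicator of the initially high agents. By Kolmogorov's equations, $y_i(t)$ is the expectation of $y_{X_t}(0)$, where $(X_r)_{0\leq r\leq t}$ starts at $i$ and jumps from $j$ to $k\neq j$ at rate $a_{jk}(t-r)/N$. Jumps preserve the status, read at time $t-r$. Starting from $S_\pm$, the walk can thus change status only by jumping to a messenger, which occurs at rate at most $1$, and then staying there throughout all the other slots of the current phase. There are $n-3$ such slots in a low phase, with exit rate at least $1-2/n$, and $n^2+1$ in a high phase, with exit rate at least $1/n$. Each attempt thus succeeds with probability at most $\rho:=e^{-(1-5/n)\tau}$, and we infer that $\D(\yb(t))\geq1-2\rho t$.

The signal has period $T=(n+1)\tau$. Let $\Phi$ be the map induced by the flow over one period on $\R^N/\R(1,\dots,1)$, endowed with the norm $\D$. Then $\|\Phi\|\leq1$, and the eigenvalues of $\Phi$ have modulus at most $r:=e^{-T\Gamma(\tau,\mu)}$. Newton's interpolation formula for $z^k$ at these eigenvalues and the Cayley--Hamilton theorem yield
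\begin{equation*}
\|\Phi^k\|\leq\sum_{j<N}\binom kj2^jr^{k-j}\leq N(2k)^Nr^{k-N}\qquad\text{for }k>N.
\end{equation*}
For $k:=\lfloor1/(4\rho T)\rfloor$, we know that $\|\Phi^k\|\geq1/2$. For large $\tau$, this gives $\Gamma(\tau,\mu)\leq\log(2N(2k)^N)/(T(k-N))$, and the claim follows since $N$ does not depend on $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Bounds}]
In Lemma~\ref{lem:ManyWindows}, one has $T\leq2\tau(1+\tau)$ and $\min\{1,\mu\tau\}\geq\mu\tau/(1+\tau)$. By Proposition~\ref{prop:Reduction}-$(i)$, the lower bound in \eqref{eq:Bounds} thus holds for $\Gamma$. As this bound is continuous in $(\tau,\mu)$, it passes to $\gamma_\phi$ upon letting $\theta\to1$ in Proposition~\ref{prop:Reduction}-$(ii)$. The upper bounds follow from $\gamma_\phi\leq\Gamma$ and Lemmas~\ref{lem:Queues} and~\ref{lem:Messengers}.
\end{proof}

\section{Exact exponent for strongly persistent topologies}
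\label{section:Exact}

We now show that when $\mu$ is close enough to $1$, no signal is slower than the queues of Lemma~\ref{lem:Queues} on the exponential scale.

\begin{thm}[Exact exponent of the worst-case rate]
\label{thm:Exact}
There exists a universal constant $\mu_0<1$ such that, under Hypotheses (H) and for every $\mu\in(\mu_0,1]$,
\begin{equation*}
\lim_{\tau\to+\infty}\frac1\tau\log\gamma_\phi(\tau,\mu)=-\frac{(1-\mu)^2}4.
\end{equation*}
\end{thm}

Some restriction on $\mu$ is necessary, in view of \eqref{eq:SmallMu}. The proof goes through the following combinatorial object, in which windows have unit length and $b_{ik}$ plays the role of $1-a_{ik}$. We define $b_i(t,S)$ in the same way as $a_i(t,S)$, and from now on $\eps$ is a free parameter.

\begin{Def}[Confinement schemes]
An $(\eps,\lambda,H)$-\textnormal{scheme} consists of an integer $N$, measurable maps $b_{ik}:\R_+\to[0,1]$, and, for each $s\in[0,H)$, two \textnormal{families} of sets $(F_s^\pm(t))_{t\geq s}$ in $[N]$. These are nonincreasing in $t$, empty for $t\geq s+1$, and depend only on $(\lfloor s/h\rfloor,\lfloor t/h\rfloor)$ for some $h>0$. We further require the following.
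\begin{enumerate}
\item[$(a)$] The sets $F_s^-(s)$ and $F_s^+(s)$ are disjoint, and $\int_s^{+\infty}|F_s^\pm(t)|\dd t\geq\lambda$ for both signs.
\item[$(b)$] If $i\in F_s^\pm(t)$ and $k\notin F_s^\pm(t)$, then $b_{ik}(t)=1$.
\item[$(c)$] For each $t$ and each sign, the sets $F_s^\pm(t)$ with $s\leq t$ are totally ordered by inclusion.
\item[$(d)$] One has $\int_W(b_i(t,S^c)+b_j(t,S))\dd t\leq\eps$ for all $i,j\in[N]$, $S\subset[N]$ and all unit intervals $W\subset\R_+$.
\end{enumerate}
\end{Def}

\begin{lem}[Slow solutions generate schemes]
\label{lem:Scheme}
Let $\mu\in(0,1]$, $\eps>1-\mu$ and $0<\lambda<\lambda'\leq\mu$. There exists $\tau_0$, depending only on these numbers, with the following property. If $\tau\geq\tau_0$, $H\geq1$ is an integer, and a normalised solution driven by a signal in $\G(\tau,\mu)$ satisfies $\Delta((H+1)\tau)<e^{-\lambda'\tau}$, then there exists an $(\eps,\lambda,H)$-scheme.
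\end{lem}

\begin{proof}
We measure time in units of $\tau$, which multiplies the right-hand side of \eqref{eq:Linear} by $\tau$. Fix an integer $n$, and let $h:=n^{-2}$. Given $s\in\frac1n\Z\cap[0,H)$, set $t_l:=s+lh$ for $0\leq l\leq n^2$ and define
\begin{equation*}
\beta_0:=\tfrac12,\qquad F_l:=\{i:y_i(t_l)<\beta_l\},\qquad\beta_{l+1}:=\tfrac12\beta_le^{-\tau h|F_l|}.
\end{equation*}
Estimate \eqref{eq:Barrier} with $S=F_l$ shows that
\begin{equation}
\label{eq:Closed}
F_{l+1}\subset F_l\qquad\text{and}\qquad\int_{t_l}^{t_{l+1}}a_i(t,F_l^c)\dd t\leq\frac1\tau\quad\text{for all }i\in F_{l+1}.
\end{equation}
We claim that $h\sum_{l<n^2}|F_l|\geq\lambda'-(n^2+1)/\tau$. If $F_{n^2}$ is empty, this follows from $\beta_{n^2}\leq\min_iy_i(s+1)<e^{-\lambda'\tau}$. If it contains some $i$, then \eqref{eq:Cut} and \eqref{eq:Closed} give $\lambda'\leq\mu\leq\int_s^{s+1}p_i\leq h\sum_{l<n^2}|F_l|+n^2/\tau$.

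Let $F_s^-(t):=F_{l+1}$ for $t\in[t_l,t_{l+1})$ and $l<n^2$, and $F_s^-(t):=\emptyset$ for $t\geq s+1$. Define $F_s^+$ in the same way from $1-\yb$. For general $s$, let $F_s^\pm$ be the restriction of $F^\pm_{\lfloor ns\rfloor/n}$ to $[s,+\infty)$. The two families are disjoint, and the integrals in $(a)$ are at least $\lambda'-(n^2+1)/\tau-h-1/n$. Property $(c)$ holds since the nonempty sets involved are sublevel sets of the same vector.

Finally, let $b_{ik}(t):=1$ whenever $(b)$ requires it, and $b_{ik}(t):=1-a_{ik}(t)$ otherwise. Compared with $1-p_i$, the family built from a given $s\in\frac1n\Z$ and a given sign raises the time integral of $b_i(\cdot,[N])$ by at most
\begin{equation*}
\sum_{l<n^2}\Big(\frac1\tau+h|F_l\setminus F_{l+1}|\Big)\leq\frac{n^2}\tau+h,
\end{equation*}
owing to \eqref{eq:Closed}. At most $6n$ of these families are nonempty during a given unit interval. By \eqref{eq:Cut}, the integral in $(d)$ is thus at most $1-\mu+12n^3/\tau+12/n$. It remains to choose $n$, and then $\tau_0$, large enough.
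\end{proof}

The next lemma is the core of the argument. An agent which is confined for a time $\eps$ in each window contributes $\eps^2/2$ to the integrals in $(a)$, on average over $s$, which suggests that $2\lambda\leq\eps^2/2$. Two effects could spoil this count: agents may be confined for slightly longer than $\eps$, and one of the two families may contain almost everybody. We show that each of them loses more than it gains.

\begin{lem}[Sharp confinement estimate]
\label{lem:Confinement}
There exists a universal $\eps_0\in(0,1/2)$ such that, for all $\eps\in(0,\eps_0]$ and $\lambda>\eps^2/4$, there is an integer $H$ for which no $(\eps,\lambda,H)$-scheme exists.
\end{lem}

\begin{proof}
Consider a scheme with $H\geq2$. Decreasing $\lambda$ if necessary, we assume that $\lambda\leq\eps^2/4+\eps^3$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\eps\to0$ and are uniform in everything else, in particular in $N$ and $H$. We always take $\eps$ small enough, and set $\delta:=\sqrt\eps$ and $\sigma:=\eps/(1-\delta)$.

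A family is \textit{small} if $|F_s^\pm(s)|\leq\delta$, and \textit{large} if $|F_s^\pm(s)|\geq1-\delta$. Let $U_i$ be the set of times $t$ such that $i\in F_s^\pm(t)$ for some small family. It is a finite union of half-open intervals, and we call its connected components the \textit{runs} of $i$. A run is \textit{long} if its length is at least $3\eps/4$, and \textit{short} otherwise. If $t\in U_i$, then $(b)$ gives $b_i(t,[N])\geq1-\delta$, as well as $b_{ik}(t)=1$ for all $k$ with $t\notin U_k$. Taking $S=\emptyset$ in $(d)$, we get
\begin{equation}
\label{eq:Budget}
\int_Wb_i(t,[N])\dd t\leq\eps,\qquad\text{hence}\qquad|U_i\cap W|\leq\sigma,
\end{equation}
for every unit interval $W$. Thus runs have length at most $\sigma$, and no unit interval contains two long runs of the same agent.

Let $\nu(t)$ and $\nu_0(t)$ be the masses of the agents which are, at time $t$, in a run and in a short run respectively. By $(c)$, we have $\nu\leq2\delta$. Let $r_i(t)$ be the time left in the current run of $i$, with $r_i(t)=0$ if $t\notin U_i$, and set $A(t):=\E r_i(t)$. We shall bound $\int_\R A$ from above and from below.

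We split $[0,H)$ into three sets. For $s\in J_1$, both families starting at $s$ are small. For $s\in J_2$, one is large, with initial set $L(s)$. The other one is then small, with initial set $G(s)$ of mass $m(s)$. For the remaining times $s\in J_3$, one of the initial sets, called $L(s)$, has mass in $(\delta,1-\delta)$, and we let $G(s):=L(s)^c$. On $J_2\cup J_3$, we have $b_{ik}(s)=1$ for $i\in L(s)$ and $k\in G(s)$. Besides, $(a)$ implies that
\begin{equation}
\label{eq:Demand}
A\geq2\lambda\ \text{ on }J_1,\qquad\min\{A,\sigma m\}\geq\E\big[r_i\one_{G}(i)\big]\geq\lambda\ \text{ on }J_2.
\end{equation}

\smallskip\noindent\textit{Step 1 -- Most agents have a long run in each window.}
Fix $W=[w,w+1]$ with $0\leq w\leq H-1$, and set $T_i:=|U_i\cap W|$ and $c:=\int_{J_2\cap W}m$. Averaging \eqref{eq:Budget} over $i$ gives $(1-\delta)(c+\delta|J_3\cap W|)\leq\eps$, so that $c\leq\sigma$ and $|J_3\cap W|=o(1)$. For a single agent, \eqref{eq:Budget} gives $(1-\delta)T_i+c-f_i\leq\eps$, where $f_i$ is the integral of $m$ over those $s\in J_2\cap W$ for which $i\notin L(s)$ or $s\in U_i$. Since $\eps+\delta\sigma=\sigma$, we obtain
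\begin{equation*}
T_i\leq\sigma-c+f_i,\qquad\E f_i\leq3\delta c=o(\eps).
\end{equation*}
Let $Q:=\E\sum_{R\subset W}|R|^2$, the sum being over the runs of $i$. As $T_i\leq\sigma$, we have $Q\leq\E T_i^2\leq(\sigma-c)^2+o(\eps^2)$. On the other hand, a run which meets $W':=[w+\sigma,w+1-\sigma]$ is contained in $W$. Thus \eqref{eq:Demand} yields
\begin{equation*}
\lambda|J_2\cap W'|\leq\E\Big[T_i\int_{J_2\cap W}\one_{G(s)}(i)\dd s\Big]\leq(\sigma-c)c+o(\eps^2),
\end{equation*}
where we used that the inner integral is at most $\sigma$, and then
\begin{equation*}
Q\geq2\int_{W'}A\geq4\lambda(1-o(1))-2\lambda|J_2\cap W'|\geq(\sigma-c)^2+c^2-o(\eps^2).
\end{equation*}
Comparing the two bounds, we find that $c=o(\eps)$ and $Q\geq(1-o(1))\eps^2$. Let $R_i$ be the long run of $i$ contained in $W$, with $R_i:=\emptyset$ if there is none. Since $\sum_{R\subset W}|R|^2\leq\sigma|R_i|+\frac34\eps(\sigma-|R_i|)$, it follows that
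\begin{equation}
\label{eq:LongRuns}
\E|R_i|\geq(1-o(1))\eps.
\end{equation}
In particular, the agents with $R_i\neq\emptyset$ have mass $1-o(1)$.

\smallskip\noindent\textit{Step 2 -- Testing the scrambling condition on distant agents.}
We keep the same window. Let $S_i$ be the set of all $k$ such that $i$ and $k$ are simultaneously in long runs at some time of $W$. This relation is symmetric. We make two observations. First, the agents having a long run that meets a given interval of length $O(\sigma)$ have mass $O(\delta)$, as one sees by integrating $\nu\leq2\delta$ over its $\sigma$-neighbourhood. Second, if an agent has several long runs meeting $W$, then they all lie within distance $2\sigma$ of the endpoints of $W$, because no two of them fit in a unit interval.

It follows that $|S_i|=O(\delta)$. Moreover, if $S_j\cap S_i\neq\emptyset$, then $j$ has a long run at distance at most $2\sigma$ either from an endpoint of $W$, or from a long run of $i$ meeting $W$. For fixed $i$, such agents $j$ have mass $O(\delta)$. By Step 1, the agents $j$ with $R_j\neq\emptyset$ and $S_j\cap S_i=\emptyset$ therefore have mass at least $1/2$.

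Set $\omega_j:=(\eps-|R_j|)_+$ if $R_j\neq\emptyset$ and $\omega_j:=0$ otherwise, and let $E_W:=\E\omega_j+\int_W\nu_0$. Note that $\E\int_{U_j\cap W}\nu_0=\int_W\nu\nu_0\leq2\delta E_W$. For each $i$, we may thus choose an agent $j$ as above such that
\begin{equation*}
\delta\omega_j+\int_{R_j}\nu_0\leq6\delta E_W.
\end{equation*}
We apply $(d)$ to $i$, $j$ and $S=S_i$. For $t\in R_j$, no agent of $S_i$ is in a long run, so $b_j(t,S_i)\geq|S_i|-\nu_0(t)$. Likewise, $b_i(t,S_i^c)\geq1-|S_i|-\nu_0(t)$ if $t\in W$ is in a long run of $i$, while $b_i(t,S_i^c)\geq1-|S_i|-\delta$ if $t$ is in a short one. Let $T_i^0$ be the time spent by $i$ in short runs during $W$, and let $g_i:=\int_{W\setminus U_i}b_i(t,S_i^c)\dd t$. We obtain
\begin{equation*}
(1-|S_i|)(T_i-\eps)+g_i\leq|S_i|\,\omega_j+\int_{R_j}\nu_0+\int_{U_i\cap W}\nu_0+\delta T_i^0.
\end{equation*}
Call $e_i$ twice the right-hand side. Dividing by $1-|S_i|\in[\frac12,1]$ and using $\E T_i^0=\int_W\nu_0$, we get
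\begin{equation}
\label{eq:Refined}
T_i\leq\eps-g_i+e_i,\qquad\E e_i=O(\delta)E_W.
\end{equation}

Let $J_4:=\{s\in J_3:\nu(s)\leq\delta/2\}$ and $L'(s):=\{i\in L(s):s\notin U_i\}$. Then $g_i\geq g_i'+g_i''$, where $g_i'$ and $g_i''$ are the integrals of $\one_{L'(s)}(i)\,|G(s)\setminus S_i|$ over $J_2\cap W$ and $J_4\cap W$. Because $k\in S_i$ if and only if $i\in S_k$, the average over $i$ of this integrand is at least
\begin{equation*}
|L'(s)|\,|G(s)|-O(\delta)\min\{|L'(s)|,|G(s)|\}.
\end{equation*}
We have $|L'|\geq1-3\delta$ on $J_2$. On $J_4$, we have $|L'|\geq|L|/2$ and $|G|=1-|L|$ with $\delta<|L|<1-\delta$. Consequently,
\begin{equation*}
g_i'\leq c,\qquad\E g_i'\geq(1-o(1))c,\qquad\E g_i''\geq\tfrac\delta5|J_4\cap W|.
\end{equation*}
Combining this with \eqref{eq:Refined}, we arrive at
\begin{equation}
\label{eq:Three}
\begin{aligned}
\E T_i&\leq\eps-(1-o(1))c-\tfrac\delta5|J_4\cap W|+o(1)E_W,\\
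\E(T_i-\eps)_+&\leq o(1)E_W,\\
\E\big[|R_i|\,\omega_i\big]&\geq(1-o(1))\eps c-o(\eps)E_W.
\end{aligned}
\end{equation}
For the last line, note that $\omega_i\geq\eps-T_i\geq c-(c-g_i')-e_i$ whenever $R_i\neq\emptyset$, then multiply by $|R_i|\leq\sigma$ and use \eqref{eq:LongRuns}.

\smallskip\noindent\textit{Step 3 -- Upper bound on the integral of $A$.}
We introduce the global quantities
\begin{equation*}
V:=\int_{J_2}m,\qquad X:=\E\sum_R|R|(|R|-\eps)_+,\qquad Y:=\E\sum_{R\text{ long}}|R|(\eps-|R|)_+,\qquad Z:=\int_\R\nu_0,
\end{equation*}
and integrate \eqref{eq:Three} over $w\in[0,H-1]$. A given time or run lies in $W$ for a set of $w$ of measure at most $1$. Inside $[1,H-1]$, this measure equals $1$ for a time and is at least $1-\sigma$ for a run, while the other times and runs contribute $O(1)$. In particular $\int E_W\dd w\leq4Y/(3\eps)+Z$, and we obtain
\begin{equation*}
\begin{aligned}
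\eps\int_\R\nu&\leq\eps^2H-(1-o(1))\eps V-\tfrac{\eps\delta}5|J_4|+o(1)(Y+\eps Z)+O(1),\\
X&\leq o(1)(Y+\eps Z)+O(1),\\
Y&\geq(1-o(1))\eps V-o(1)(Y+\eps Z)-O(1).
\end{aligned}
\end{equation*}
Since $2\int_\R A=\E\sum_R|R|^2\leq\eps\int_\R\nu+X-Y-\eps Z/4$, these three estimates imply that
\begin{equation}
\label{eq:Upper}
\int_\R A\leq\frac{\eps^2}2H-(1-o(1))\eps V-\frac{\eps\delta}{10}|J_4|-\frac\eps{10}Z+O(1).
\end{equation}

\smallskip\noindent\textit{Step 4 -- Lower bound on the integral of $A$.}
By \eqref{eq:Demand}, we have $2\lambda-A\leq\sigma m$ on $J_2$, and we need to improve this by a fixed factor. Let $\kappa:=1/100$, and call $s\in J_2$ \textit{critical} if $2\lambda-A(s)>(1-\kappa^2)\sigma m(s)$. At such a time, \eqref{eq:Demand} gives
\begin{equation*}
A(s)\leq(1+\kappa^2)\lambda,\qquad\sigma m(s)\leq(1+2\kappa^2)\lambda.
\end{equation*}
Let $s':=s-\kappa\sigma$. If $r_i(s')>\kappa\sigma$, then $r_i(s')-\kappa\sigma=r_i(s)\leq(1-\kappa)\sigma$, and hence $r_i(s)\leq(\sigma-r_i(s))/\kappa$. Using the latter bound only for $i\in G(s)$, and then \eqref{eq:Demand}, we find
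\begin{equation*}
A(s')\leq\kappa\sigma\nu(s')+\big(A(s)-\lambda\big)+\frac{\sigma m(s)-\lambda}\kappa\leq\kappa\sigma\nu(s')+3\kappa\lambda.
\end{equation*}
If $s'\in J_1\cup J_2$, then $A(s')\geq\lambda$ and $\nu(s')\geq97\lambda/\sigma$, so that $s'$ belongs to $K:=\{t:\nu(t)\geq20\eps\}$. Moreover $J_3\subset J_4\cup K$. The critical times thus have measure at most $|J_4|+|K|+1$. Bounding $2\lambda-A$ by $2\lambda$ at these times and on $J_3$, we get
\begin{equation}
\label{eq:Deficit}
\int_0^H(2\lambda-A)_+\leq(1-\kappa^2)\sigma V+4\lambda\big(|J_4|+|K|\big)+O(1).
\end{equation}

It remains to estimate $|K|$ in terms of $Z$ and $B:=\int_\R(A-2\lambda)_+$. A long run of $i$ containing $t$ lies in $[t-\sigma,t+\sigma]$, and the integral of $r_i$ over it is at least $9\eps^2/32$. Therefore
\begin{equation*}
\frac{9\eps^2}{32}\big(\nu(t)-\nu_0(t)\big)\leq\int_{t-\sigma}^{t+\sigma}A\leq4\lambda\sigma+\int_{t-\sigma}^{t+\sigma}(A-2\lambda)_+.
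\end{equation*}
Integrating over $t\in K$ gives $20\eps|K|-Z\leq4\eps|K|+8B/\eps$, whence $4\lambda|K|\leq\eps Z/10+B$. Together with \eqref{eq:Deficit}, this yields
\begin{equation}
\label{eq:Lower}
\int_\R A\geq2\lambda H+B-\int_0^H(2\lambda-A)_+\geq2\lambda H-(1-\kappa^2)\sigma V-4\lambda|J_4|-\frac\eps{10}Z-O(1).
\end{equation}
We finally compare \eqref{eq:Upper} and \eqref{eq:Lower}. As $\kappa$ is fixed, $\sigma/\eps\to1$ and $\lambda=o(\eps\delta)$, the terms in $V$ and $|J_4|$ can be dropped once $\eps$ is below a universal constant, and those in $Z$ cancel. We are left with $(2\lambda-\eps^2/2)H\leq O(1)$, which fails for large $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Exact}]
Let $\mu_0:=1-\eps_0$ and $\mu\in(\mu_0,1]$. Choose $\eps\in(1-\mu,\eps_0]$ and $\eps^2/4<\lambda<\lambda'\leq\mu$, and let $H$ be given by Lemma~\ref{lem:Confinement}. By Lemma~\ref{lem:Scheme}, all normalised solutions satisfy $\Delta((H+1)\tau)\geq e^{-\lambda'\tau}$ when $\tau\geq\tau_0$. Proposition~\ref{prop:Reduction}-$(i)$ then gives $\Gamma(\tau,\mu)\geq e^{-\lambda'\tau}/((H+1)\tau)$. As $\lambda'$ may be arbitrarily close to $(1-\mu)^2/4$, we get $\liminf_{\tau\to+\infty}\tau^{-1}\log\Gamma(\tau,\mu)\geq-(1-\mu)^2/4$ for all $\mu\in(\mu_0,1]$. For every $\theta>1$ such that $\mu/\theta^2>\mu_0$, Proposition~\ref{prop:Reduction}-$(ii)$ now yields
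\begin{equation*}
\liminf_{\tau\to+\infty}\frac1\tau\log\gamma_\phi(\tau,\mu)\geq-\frac\theta4\Big(1-\frac\mu{\theta^2}\Big)^2.
\end{equation*}
We conclude by letting $\theta\to1$, the matching upper bound being contained in \eqref{eq:Bounds}.
\end{proof}

\end{document}
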